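# When Can Media Packets Be Scheduled One at a Time? A Width Dichotomy for Priority Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fu and van der Schaar rank the data units (DUs) of a media stream in a priority graph and schedule by repeatedly removing a root of this graph. In this paper, we ask for which priority graphs such a sequential choice is optimal when it is made packet by packet with the exact post-decision value function. We consider independently decodable DUs, a fixed scheduling window, Markov channels and convex energy costs. If every priority graph of the stream has width at most two, the greedy choice is optimal for every channel. At width three it can fail, and the value function can be essentially arbitrary. Given three mutually unranked DUs with enough time before their deadlines and a discount factor close enough to one, every real function on $\{0,\dots,L\}^3$ is the post-decision value function of some finite-state channel, up to a shift of the buffers, a positive scaling and an affine term. Deadlines $O(\log\log\log L)$ slots away suffice, and this order is necessary when there is no other traffic.

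## I. INTRODUCTION

A wireless video transmitter must decide in each time slot how many packets to send and which ones. The second decision is difficult because the most urgent packets need not be the most valuable.

Fu and van der Schaar [1] organize this decision with a *priority graph*, in which one DU precedes another if it is at least as urgent and at least as valuable. Their scheduler follows one path of the associated *priority tree*: it picks the best root, commits to it, and continues with the remaining graph. A packet-level version of this idea appears in [2]. For such a search to be exact, the best way to send $k+1$ packets should extend the best way to send $k$. We ask which priority graphs guarantee this. Table 1 lists the closest structural results.

Table 1. Structural results for transmission and queueing control

| Work | Setting | Result |
|---|---|---|
| [3] | One buffer, common deadline | Monotone optimal rate |
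| [4][5][6] | Two queues or two receivers | Switching curves and related structure |
| [7] | One buffer and a battery | Examples of non-monotone optimal policies |
| [1][2] | Heterogeneous DUs | Priority rules, sequential scheduling |
| This paper | Any number of DUs, width at most two | Greedy scheduling is optimal |
| This paper | Three unranked DUs, designed channel | Arbitrary value functions on a shifted box |

The inequalities used in [4][5] for two queues are a form of discrete convexity [8]. They do not apply directly here, because many DUs are present, they arrive and expire, and their grouping into two chains may change over time. The difficulty of extending such inequalities to three queues is well known [9], and counterexamples such as those in [7] refute individual monotonicity properties. We know of no earlier result that determines which shapes a scheduler's value function can take. The scheduler in [1] also relies on splitting the value function into single-DU functions. Remark 2 shows that this splitting is not exact, so we use the full value function.

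We obtain three results.

- If no three simultaneously available DUs are mutually unranked, greedy scheduling is optimal (Theorem 1). No larger hereditary class of priority graphs has this property (Corollary 1).
- Three mutually unranked DUs can produce any prescribed function on a shifted box of buffer states, up to scale and an affine term (Theorem 2). This needs enough slack, light discounting and a channel built for that function. For example, the backlog levels at which it is optimal to transmit can follow any prescribed pattern.
- For a box of side $L$, a slack of $O(\log\log\log L)$ slots is enough. For three DUs alone this order cannot be improved (Theorem 3).

Theorem 2 resembles the indeterminacy theorem of Boldrin and Montrucchio [10] for growth models. Their construction chooses the utility function freely, whereas here the reward is linear and fixed and only the channel is chosen. Our proof builds functions by summation and minimization, as in valued constraint satisfaction [11]. It borrows the use of least common multiples from Klein's lower bound for two-stage stochastic integer programs [12]. Theorem 3 is an analogue of the Graver bounds of Klein and Reuter [13], and we prove it directly.

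Section II gives the model. Sections III and IV treat width two and width three, and Section V concludes. The longer proofs are in the Appendix.

## II. TRAFFIC MODEL AND PRIORITY GRAPH

### A. Post-decision dynamic programming

We use the model of [1] for independently decodable DUs. Each DU $f$ has a distortion impact $q_f\in(0,q_{\max}]$ per packet and a deadline $d_f$, the last slot in which it can be sent. It enters the buffer in slot $d_f-W+1$, where $W$ is the scheduling window. The *context* of slot $t$ is therefore $C_t=\{f: t\le d_f<t+W\}$.

The DU sizes are independent of each other and of the channel, and the number of packets arriving per slot is bounded. A periodic group of pictures (GOP) is allowed but not required.

The channel state $h$ follows a finite Markov chain and is observed before each decision. Sending $k$ packets costs $\rho(h,k)$, which is convex and nondecreasing in $k$, with $\rho(h,0)=0$. The energy multiplier is absorbed into $\rho$. By a *channel* we mean the chain together with $\rho$.

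Let $\alpha\in(0,1)$ be the discount factor, and let $\sigma(y)$ be the sum of the coordinates of $y$. The value functions are defined for all nonnegative integer buffer vectors and satisfy

$$V_t(x,h)=\max_{0\le y\le x}\{q\cdot y-\rho(h,\sigma(y))+\alpha U_t(x-y,h)\},\qquad U_t(z,h)=\mathbf E[V_{t+1}(z\oplus l,h')\mid h].$$

Here $y$ is an integer vector, and $z\oplus l$ deletes the expired DUs and appends the new ones. We also use the *holding cost* $J_t(z,h)=q\cdot z-\alpha U_t(z,h)$, for which

$$V_t(x,h)=q\cdot x-\min_{0\le y\le x}\{\rho(h,\sigma(y))+J_t(x-y,h)\}.\tag{1}$$

### B. Priorities between packets

List all packets by increasing deadline, breaking ties by decreasing impact and then in a fixed way. Write $a\unlhd b$ if $a$ is listed no later than $b$ and $q_a\ge q_b$. This is the priority order of [1, Lemma 2], with the deadline inequality in the direction used in the proof of that lemma.

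Two DUs are *unranked* if one has both a strictly earlier deadline and a strictly smaller impact. Two packets are incomparable exactly when their DUs are unranked. The *width* of the priority graph of $C_t$ is the largest number of mutually unranked DUs in $C_t$.

Let $X$ be the set of buffered packets. A set $Y\subseteq X$ is an *ideal* if it contains every packet of $X$ that has priority over one of its members. A *root* of a set is a $\unlhd$-minimal element. We write $Y+a$ and $Y-a$ for adding and removing a packet. For fixed $t$, $h$ and $X$, the utility of sending $Y$, before paying for energy, is

$$G(Y)=q(Y)+\alpha U_t(X\setminus Y,h),\qquad q(Y)=\sum_{a\in Y}q_a.\tag{2}$$

The next lemma is the priority rule of [1][2] in the form we need.

**Lemma 1 (Priority rule):** If $a\unlhd b$ and $a,b\notin Y$, then $G(Y+b)\le G(Y+a)\le G(Y)+q_a$. Among the supersets of an ideal that have a given size, $G$ is maximized by an ideal.

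*Proof*: An extra packet can be ignored, so $U_t$ is nondecreasing. This gives the second inequality. A transmitter holding $b$ instead of $a$ can imitate one holding $a$, because $b$ expires no earlier. It loses at most $q_a-q_b$, which gives the first inequality. For the last claim, repeatedly replace a sent packet by an unsent packet that has priority over it. This process terminates and never removes a member of the given ideal. ∎

## III. PACKET SCHEDULING FOR PRIORITY GRAPHS OF WIDTH TWO

### A. Greedy scheduling

Algorithm 1 follows a single path of the priority tree, one packet at a time.

---
**Algorithm 1: Greedy packet scheduling**

**Initialize**: $Y_0=\emptyset$.

**For** $k=1,\dots,|X|$:

1. Choose a root $a_k$ of $X\setminus Y_{k-1}$ that maximizes $G(Y_{k-1}+a_k)$, and set $Y_k=Y_{k-1}+a_k$.
2. If $G(Y_k)-G(Y_{k-1})<\rho(h,k)-\rho(h,k-1)$, **return** $Y_{k-1}$.

**Return** $X$.

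---

Its analysis rests on the following property. Call $(a,Y)$ a *step* if $Y$ is an ideal and $a$ is a root of $X\setminus Y$.

**Definition (Ordered increments):** A function $G$ on the ideals of $X$ has *ordered increments* if

$$G(Y+a)-G(Y)\ \ge\ G(Y'+b)-G(Y')\tag{3}$$

for all steps $(a,Y)$ and $(b,Y')$ with $a\unlhd b$ and $|Y|\le|Y'|$.

The ideals in (3) need not be nested, and the definition does not refer to a partition into chains. Since the inequalities are linear in $G$, they are preserved by expectation. At width two they are also preserved by an optional transmission.

**Lemma 2 (One transmission opportunity):** Suppose that $X$ has no three mutually incomparable packets and that $G$ has ordered increments. Then, for every price $c$, so does

$$T_cG(Y)=\max\Big\{G(Y),\ \max_{u\text{ a root of }X\setminus Y}G(Y+u)-c\Big\}.$$

*Proof*: See Appendix A.

**Theorem 1 (Greedy optimality at width two):** Suppose that the priority graph of every context has width at most two. Then the following hold for every channel, discount factor, slot and state.

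(i) The function $G$ in (2) has ordered increments.

(ii) If step 1 of Algorithm 1 is run for all $k$, then $Y_k$ maximizes $G$ among all sets of $k$ packets, and $G(Y_k)$ is concave in $k$.

(iii) Algorithm 1 returns an optimal decision.

*Proof*: See Appendix B.

*Remark 1*: The hypothesis holds, for example, when the impacts are nonincreasing in deadline order within each GOP and each context meets at most two GOPs. Each step of the algorithm then compares at most two candidates. Taking $a=b$ in (3) shows that, in a given state, the gain from a step depends only on the packet and its position in the transmission order.

For an i.i.d. channel, $U_t$ does not depend on $h$. The application layer can then order the packets without knowing the channel state, and the physical layer only chooses where to cut the list. This division of work loses nothing.

*Remark 2*: Theorem 1 uses the full function $U_t$. In [1, Theorem 1], the amount sent from the first DU of a chain is independent of the other buffers, but this is not true in general. Take only two DUs, with impacts $11,10$ and deadlines $t+1,t+2$. Let $\rho(h,k)=k^2$ and let $\alpha$ be close to one. With buffers $(2,1)$, the optimal numbers of packets sent in the three slots are $1,1,1$. With buffers $(2,4)$, they are $2,2,2$. Thus the second buffer changes the amount sent from the first DU in slot $t$.

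### B. Sharpness of the width condition

Consider three DUs with one packet each, impacts $(2,3,4)$, deadlines $t<d_1<d_2<d_3$, and no other traffic. In slot $t+1$ the channel enters one of four deterministic futures:

- with probability $1/3$, one free transmission at $d_1$;
- with probability $1/3$, one free transmission at $d_1$ and one at $d_3$;
- with probability $1/6$, unlimited free transmission at $d_2$;
- with probability $1/6$, no free transmission.

All other transmissions after slot $t$ are prohibitively expensive. Table 2 gives the expected impact lost under optimal control, which is the limit of $J_t$ as $\alpha\to1$.

Table 2. Expected loss for each set of packets kept after slot $t$

| Packets kept | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| $6\times$ loss | 4 | **3** | 4 | 15 | **12** | 13 |

For $\alpha$ close to one, the best single packet to send is $2$, while the best pair is $\{1,3\}$. If slot $t$ offers exactly two free transmissions, Algorithm 1 is therefore suboptimal. Together with Theorem 1, this answers our question.

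**Corollary 1 (Width dichotomy):** Let $\mathcal G$ be a class of priority graphs closed under deleting DUs. Algorithm 1 is optimal for all streams whose priority graphs lie in $\mathcal G$, all channels and all discount factors if and only if every graph in $\mathcal G$ has width at most two.

## IV. VALUE FUNCTIONS FOR PRIORITY GRAPHS OF WIDTH THREE

### A. Arbitrary value functions

One might hope that a weaker structure survives at width three, such as concavity in each buffer or a threshold rule. We show that every shape can occur on a suitably shifted box.

Fix a slot $t$ and three DUs $1,2,3\in C_t$ with $q_1<q_2<q_3$ and $d_1<d_2<d_3$. We consider states in which the other DUs of $C_t$ are empty, and we display only these three buffers. DUs that arrive later are unrestricted. We assume

$$(1-\alpha^W)\,q_{\max}<q_1,\tag{4}$$

and fix a number $c$ strictly between the two sides. Some condition on $\alpha$ is needed, because a nearly myopic scheduler ranks the DUs by impact alone. Let $\Lambda(n)=\operatorname{lcm}(1,\dots,n)$.

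**Theorem 2 (Three unranked DUs realize every function):** Assume (4). Let $L\ge1$ and $r\ge0$ be integers with

$$\Lambda(2^{2^r})\ge 2L+2\qquad\text{and}\qquad d_1-t\ge 3r+9 .$$

For every $F:\{0,\dots,L\}^3\to\mathbb R$ there are a finite-state channel, a state $h$, an offset $b\in\mathbb Z_+^3$ and constants $\varepsilon>0$ and $K$ such that

$$J_t(b+x,h)=K+c\,\sigma(x)+\varepsilon F(x)\qquad\text{for all }x\in\{0,\dots,L\}^3.\tag{5}$$

The energy function of the state $h$ can be chosen freely, and it affects only $K$.

The proof is in Section IV.B. By Chebyshev's estimate, $\Lambda(n)$ grows exponentially in $n$, so a slack of $O(\log\log\log L)$ slots suffices. For instance, $\Lambda(16)=720720$, so 15 slots cover every $L\le 360359$.

**Corollary 2 (Arbitrary decisions):** Under the hypotheses of Theorem 2, the following hold.

(i) Let $y^1,\dots,y^L\in\mathbb Z_+^3$ be any vectors with $\sigma(y^k)=k$. There are a channel and a state in which, for every $k$, the unique best way to send $k$ packets is $y^k$.

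(ii) Let $S\subseteq\{1,\dots,L\}$ be any set. There are a channel, a channel state and an offset $b$ such that, for $1\le n\le L$, the unique optimal decision at buffer $b+(n,1,1)$ sends a packet if and only if $n\in S$.

*Proof*: For (i), let $F$ be $0$ at the points $(L,L,L)-y^k$ and $1$ elsewhere, and use the buffer $b+(L,L,L)$. For (ii), let $h$ allow one transmission at price $c$, and take $F(x)=f(x_1)-x_2-x_3$. Here $f(n)-f(n-1)$ equals $1$ for $n\in S$ and $-1$ otherwise. Both claims follow from (1) and (5). ∎

### B. Construction of the channel

We use two kinds of channel state. In a state of *capacity* $R$, the first $R$ packets cost $c$ each. Further packets cost $q_{\max}+1$ each and are never sent. In a *free* state, $\rho\equiv0$.

A *channel tree at slot* $\tau\ge t$ is a finite rooted tree of states. The channel is at the root in slot $\tau$ and moves to a random child in each later slot. The leaves are free and are reached by slot $d_3+1$. All other non-root states have capacities. Transitions out of the leaves affect only additive constants, so in the final channel we let every leaf return to $h$.

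We write $J_\tau(z)$ for the holding cost at the root, and $\doteq$ for equality up to an additive constant.

**Definition (Realizable functions):** A function $F:\mathbb Z^3\to\mathbb R$ belongs to $\mathcal F_s$ if the following holds. For every slot $\tau$ with $t\le\tau<d_1-s$, every finite $B\subset\mathbb Z^3$ and every $b$ with sufficiently large coordinates, some channel tree at slot $\tau$ and some $\varepsilon>0$ satisfy

$$J_\tau(b+x)\doteq c\,\sigma(x)+\varepsilon F(x)\qquad(x\in B).$$

By definition, $\mathcal F_s\subseteq\mathcal F_{s+1}$. Let $e_1,e_2,e_3$ be the unit vectors, and let $x_A=\sum_{i\in A}x_i$.

**Lemma 3 (Operations performed by the channel):** Assume (4).

(a) $\mathcal F_s$ contains all affine functions and is closed under sums, positive multiples and translations.

(b) $|x_A|\in\mathcal F_1$ for every nonempty $A\subseteq\{1,2,3\}$.

(c) Let $F\in\mathcal F_s$, let $v$ be $e_i$ or $e_i-e_j$ with $i\neq j$, and let $I$ be a finite interval of integers. Then $\min_{k\in I}F(x+kv)\in\mathcal F_{s+1}$. If $F$ takes nonnegative integer values, the same holds for $\Pi_vF(x)=\min_{k\in\mathbb Z}F(x+kv)$.

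*Proof*: See Appendix C.

*Proof of Theorem 2*: Say that a function *encodes* a set if it takes nonnegative integer values and vanishes exactly on that set. A sum encodes the intersection. If $\Phi$ encodes $S$, then $\Pi_v\Phi$ encodes $S+\mathbb Zv$.

*Step 1: multiplication by a constant.* For $\{i,j,n\}=\{1,2,3\}$ we build a function $\Phi^{ij}_m$ that encodes $\{x_j=mx_i\}$ and does not depend on $x_n$. The third buffer serves as scratch space:

$$\Phi_0^{ij}=|x_j|,\qquad \Phi_1^{ij}=\Pi_{e_n}\big(|x_i+x_n|+|x_j+x_n|\big),$$

$$\Phi^{ij}_{mm'}=\Pi_{e_n}\big(\Phi_m^{in}+\Phi_{m'}^{nj}\big),\qquad \Phi^{ij}_{m+m'}=\Pi_{e_n}\Big(|x_n|+\Pi_{e_j-e_n}\big(\Phi_m^{ij}+\Phi_{m'}^{in}\big)\Big).$$

In the last formula, the inner minimum encodes $\{x_j+x_n=(m+m')x_i\}$.

A product raises the level $s$ by one, and a sum raises it by two. Hence $m=0,1,2$ are available in $\mathcal F_4$. Every integer in $[0,M^2]$ has the form $mM+m'$ with $0\le m,m'\le M$, so three more levels square the available range. Thus every $m\le2^{2^r}$ is available in $\mathcal F_{3r+4}$.

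*Step 2: divisibility.* Put $\Lambda=\Lambda(2^{2^r})$. The function $\Pi_{e_i}\Phi^{ij}_m$ depends only on $x_j$ and encodes $\{x_j\in m\mathbb Z\}$. Summing over $1\le m\le2^{2^r}$ gives a function $\varphi_j(x_j)\in\mathcal F_{3r+5}$ that encodes $\{x_j\in\Lambda\mathbb Z\}$.

For $j=1,2$, the function $\Pi_{e_j-e_3}(\varphi_j(x_j)+|x_3|)$ depends only on $x_j+x_3$ and encodes $\{x_j+x_3\in\Lambda\mathbb Z\}$. So for each of the three linear forms

$$\xi\in\{x_3,\ x_1+x_3,\ x_2+x_3\},$$

some function of $\xi$ in $\mathcal F_{3r+6}$ encodes $\{\xi\in\Lambda\mathbb Z\}$.

*Step 3: functions of one form.* Minimize this function over the shifts $ke_3$ with $1\le k\le\Lambda-1$. The result is a function of $\xi$ that is positive when $\Lambda$ divides $\xi$ and zero otherwise. Take nonnegative combinations of its translates and add a constant. This gives a function of $\xi$ in $\mathcal F_{3r+7}$ with any prescribed values at $\xi=0,\dots,\Lambda-1$.

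*Step 4: a single point.* Let $B=\{0,\dots,L\}^3$ and $a\in B$. Choose $\psi:\mathbb Z\to\mathbb Z$ with $\psi(n+1)-\psi(n)=n^2$, and set

$$\Psi(x)=\sum_\xi\psi(\xi(x-a))-x_3 .$$

On $B\cup(B+e_3)$, each form takes values in $[0,2L+1]\subseteq[0,\Lambda-1]$. By Step 3, both $\Psi$ and $-\Psi$ agree there with members of $\mathcal F_{3r+7}$. Therefore

$$\min\{\Psi(x),\Psi(x+e_3)\}-\Psi(x)=\min\Big\{0,\ \sum_\xi\xi(x-a)^2-1\Big\}$$

agrees on $B$ with a member of $\mathcal F_{3r+8}$. The three forms are linearly independent, so this function is $-1$ at $a$ and $0$ elsewhere.

Every $F$ on $B$ equals $\max F$ plus a nonnegative combination of these functions. Since $t<d_1-(3r+8)$, the definition of $\mathcal F_{3r+8}$ with $\tau=t$ gives (5). ∎

### C. The number of slots required

The triple logarithm arises from repeated squaring followed by a least common multiple. For three DUs alone, no construction achieves a smaller order.

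**Theorem 3 (Necessary slack):** Suppose that the stream consists of three DUs in $C_t$, all with deadlines at most $t+D$, where $D\ge1$. There is an integer $L_0\le2^{2^{2^{O(D)}}}$, depending only on $D$, with the following property. For every channel, discount factor, state $h$ and offset $b$, the function $n\mapsto J_t(b+ne_1,h)$ is not strictly concave on $\{0,\dots,L_0\}$. In particular, realizing $F(x)=-x_1^2$ in (5) requires $D=\Omega(\log\log\log L)$.

*Proof*: See Appendix D.

## V. CONCLUSIONS

For independently decodable DUs, width two is the exact limit up to which the priority graph guarantees that greedy scheduling is optimal. With three unranked DUs, enough slack and light discounting, the channel can give the value function any shape on a shifted box. Exact structural results at width three therefore need further assumptions, for example on the channel.

Theorem 1 simplifies the decision once $U_t$ is known, but it does not make $U_t$ cheap to compute. Theorem 2 uses a specially built channel, a large offset and a small scale $\varepsilon$, so it does not show that simple schedulers lose much utility. We leave open what happens at width three for i.i.d. fading, and whether Theorem 1 extends to interdependent DUs.

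## APPENDIX

### A. Proof of Lemma 2

Fix steps $(a,Y)$ and $(b,Y')$ with $a\unlhd b$ and $|Y|\le|Y'|$. The width condition enters through one observation:

$$\text{if }Y\not\subseteq Y',\text{ then }a\unlhd e\text{ for every }e\in Y'\setminus Y.\tag{6}$$

To see this, take $g\in Y\setminus Y'$. The packets $g$ and $e$ are incomparable, because each lies in an ideal that omits the other. The packets $g$ and $a$ are also incomparable: $a\unlhd g$ would put $a$ in $Y$, and $g\unlhd a\unlhd b$ would put $g$ in $Y'$ (note that $g\ne b$, since $b\notin Y$). Hence $a$ and $e$ are comparable. Since $a$ is a root of $X\setminus Y$ and $e\notin Y$, we get $a\unlhd e$.

We use (3) in the following form. Let $Z,Z'$ be ideals with $|Z|<|Z'|$, let $u$ be a root of $X\setminus Z$, and let $v$ be a maximal element of $Z'$ with $u\unlhd v$. Then

$$G(Z+u)+G(Z'-v)\ge G(Z)+G(Z').\tag{7}$$

For any $w\in Z'\setminus Z$, such $u$ and $v$ can be chosen with $u\unlhd w\unlhd v$.

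Put $H=T_cG$. We must show that

$$H(Y+a)+H(Y')\ge H(Y)+H(Y'+b).$$

Let $Z$ and $Z'$ be the ideals attaining $H(Y)$ and $H(Y'+b)$. In each case below we find ideals reachable from $Y+a$ and from $Y'$ that pay $c$ the same total number of times and whose $G$-values sum to at least $G(Z)+G(Z')$.

*Case 1: $a\notin Z$ and $|Z|<|Z'|$.* Apply (7) with $u=a$ and a maximal $v\in Z'$ such that $b\unlhd v$. Since $b\notin Y'$, we have $v\notin Y'$. Use $Z+a$ and $Z'-v$.

*Case 2: $a\notin Z$ and $|Z|\ge|Z'|$.* Then $|Y|=|Y'|$, $Z'=Y'+b$, and $Z=Y+u$ for a root $u\ne a$ of $X\setminus Y$. We claim that $u\notin Y'$. This is clear if $Y=Y'$. Otherwise, $u\in Y'$ would give $a\unlhd u$ by (6), which is impossible for distinct roots.

Choose a root $u'\unlhd u$ of $X\setminus Y'$. Add (3) for the pair $(a,Y),(b,Y')$ to (3) for the pair $(u',Y'),(u,Y)$. This gives

$$G(Y+a)+G(Y'+u')\ge G(Y+u)+G(Y'+b).$$

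Use $Y+a$ and $Y'+u'$.

*Case 3: $Z=Y+a$ and $Z'=Y'+b$.* Use $Z$ and $Z'$ themselves.

*Case 4: $Z=Y+a$ and $Z'=Y'+b+e$.* We first find $w\in Z'\setminus(Z\cup Y')$. If $b\ne a$, take $w=b$. If $b=a$, then $Y\subseteq Y'$. Indeed, otherwise $Y'\setminus Y$ is nonempty and (6) puts $a$ in $Y'$. So we can take $w=e$.

Now apply (7) with $u\unlhd w\unlhd v$. Since $w\notin Y'$, we have $v\notin Y'$. Use $Z+u$ and $Z'-v$. ∎

### B. Proof of Theorem 1

*Part (i).* Truncate the problem at a final slot, and use backward induction over all $h$ and $X$. Lemma 1 also holds for the truncated problem. In the final slot $G(Y)=q(Y)$, which has ordered increments.

Assume the claim for slot $t+1$. Split $X$ into the set $E$ of packets with deadline $t$ and the set $P$ of the others. Fix the next channel state $h'$ and the new arrivals. Let $X'$ consist of $P$ and the new packets, and let $G'$ be the function (2) for $t+1$, $h'$ and $X'$. By Lemma 1, every ideal $Y$ of $X'$ satisfies

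$$H(Y):=q(Y)+V_{t+1}(X'\setminus Y,h')=\max_{Z\supseteq Y,\ Z\text{ ideal}}\{G'(Z)-\rho(h',|Z\setminus Y|)\}.$$

Let $c_k=\rho(h',k)-\rho(h',k-1)$. By convexity, the cheapest $k$ of these prices sum to $\rho(h',k)$. Also, every ideal $Z\supseteq Y$ can be reached from $Y$ by adding roots one at a time. Hence $H=T_{c_1}\cdots T_{c_{|X'|}}G'$, and $H$ has ordered increments by Lemma 2.

The new packets have later deadlines than those in $P$, so every ideal of $P$ is an ideal of $X'$. Averaging over $h'$ and the arrivals shows that

$$G_P(Y)=(1-\alpha)\,q(Y)+\alpha\,\mathbf E H(Y)$$

has ordered increments on $P$. Moreover, $G(Y)=q(Y\cap E)+G_P(Y\cap P)$.

Now take steps $(a,Y)$ and $(b,Y')$ of $X$ as in (3). If $a\in E$, the left side of (3) is $q_a$, and by Lemma 1 the right side is at most $q_b\le q_a$.

If $a\in P$, then $b\in P$, and it suffices to show that $|Y\cap P|\le|Y'\cap P|$. This is clear when $Y\subseteq Y'$. Otherwise, (6) gives $Y'\setminus Y\subseteq P$. Then $Y'\cap E\subseteq Y\cap E$, and the claim follows from $|Y|\le|Y'|$.

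This completes the induction. Since $\alpha<1$, the truncated value functions converge as the horizon grows, and (3) passes to the limit.

*Parts (ii) and (iii).* Let $\gamma_k$ be the maximum of $G$ over sets of size $k$. By Lemma 1, it is attained at an ideal. Suppose that $G(Y_k)=\gamma_k$. Apply (7) to $Y_k$ and an optimal ideal $Z'$ of size $k+1$. Since $G(Z'-v)\le\gamma_k$, some root $u$ satisfies $G(Y_k+u)\ge\gamma_{k+1}$. Thus $G(Y_{k+1})=\gamma_{k+1}$.

Applying (7) to $Y_{k-1}$ and $Y_{k+1}$ gives $2\gamma_k\ge\gamma_{k-1}+\gamma_{k+1}$. Hence $\gamma_k-\rho(h,k)$ is concave, and the algorithm stops at one of its maximizers. ∎

### C. Proof of Lemma 3

*Later arrivals can be ignored.* At a free leaf it is optimal to send everything, so the subsequent utility does not depend on the buffers. A DU arriving after slot $t$ has deadline at least $t+W\ge d_3+1$, and so survives until the leaf. Postponing one of its packets to the leaf saves at least $c$ in energy and loses at most $(1-\alpha^W)q_{\max}<c$. Such packets are therefore held until the leaf, and they contribute only an additive constant.

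*Linear functions.* Fix $\tau<d_1$ and put $d_4=d_3+1$. For $j=1,\dots,4$, let path $j$ have capacity zero in the slots strictly between $\tau$ and $d_j$, and a free leaf in slot $d_j$. This path gives $\alpha U_\tau(z)\doteq u^j\cdot z$, where

$$u^j_i=\alpha^{d_j-\tau}q_i\ \text{ for }i\ge j,\qquad u^j_i=0\ \text{ for }i<j.$$

The vectors $u^1,u^2,u^3$ are linearly independent, and $u^4=0$.

Let $u^*=(q_1-c,q_2-c,q_3-c)$, $\theta_0=0$ and $\theta_i=1-c/q_i$. Then

$$u^*=\sum_{j=1}^3p_ju^j,\qquad p_j=\frac{\theta_j-\theta_{j-1}}{\alpha^{d_j-\tau}}.$$

By the choice of $c$, we have $p_j>0$ and $p_1+p_2+p_3\le\theta_3/\alpha^W<1$. So $u^*$ lies in the interior of the simplex spanned by $u^1,\dots,u^4$, and mixtures of the four paths give every vector near $u^*$. In particular, for every linear $\ell$ and all small $\varepsilon>0$, some tree has

$$J_\tau(z)\doteq c\,\sigma(z)+\varepsilon\ell(z)\qquad\text{for all }z\ge0.\tag{8}$$

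*Part (a).* Affine functions are covered by (8). A positive multiple is absorbed into $\varepsilon$, and a translation into $b$. For sums, take trees realizing $F_1$ and $F_2$ with the same $\tau$, $B$ and $b$, and with scales $\varepsilon_1,\varepsilon_2$. Merge their roots, weighting their transition probabilities in the ratio $\varepsilon_2:\varepsilon_1$. The holding cost is the corresponding weighted average, which realizes $F_1+F_2$.

*Adding one slot.* Take a tree at slot $\tau+1$ and give its root capacity $R$. Suppose that, for $x\in B$,

$$\min_{0\le y\le b+x,\ \sigma(y)\le R}\{c\,\sigma(y)+J_{\tau+1}(b+x-y)\}=\text{affine}(x)+\varepsilon H(x).\tag{9}$$

By (1), $V_{\tau+1}(b+x)$ is then an affine function minus $\varepsilon H(x)$.

From a new root at slot $\tau$, move to this tree with probability $\eta$, and otherwise to a mixture of the four paths. Choose the mixture so that the affine terms in $\alpha U_\tau(b+x)$ have total slope $u^*$. The vector required of the mixture tends to $u^*$ as $\eta\to0$, so it is available for small $\eta>0$. We obtain

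$$J_\tau(b+x)\doteq c\,\sigma(x)+\alpha\eta\varepsilon H(x).$$

It remains to arrange (9) for the functions in (b) and (c). In each case we use $c\,\sigma(y)+c\,\sigma(x-y)=c\,\sigma(x)$.

*Part (b).* Use (8) at slot $\tau+1$ with $\ell(z)=z_A$, and take $R=b_A$. The minimum in (9) removes as many packets of the DUs in $A$ as possible. Hence $H(x)=\max\{x_A,0\}$, and $|x_A|=2H(x)-x_A$.

*Part (c).* By translation, it suffices to realize $H(x)=\min_{0\le k\le R}F(x-kv)$. Only finitely many points $x-y$ occur in (9), and $y\le b+x$ holds automatically for large $b$. Let $M$ exceed the oscillation of $F$ over the finitely many arguments used below.

For $v=e_i$, realize $F(z)-M\sum_{n\ne i}z_n$ at slot $\tau+1$ on these points. Up to affine terms and the factor $\varepsilon$, (9) minimizes $F(x-y)+M\sum_{n\ne i}y_n$. This forces $y=ke_i$ with $0\le k\le R$, which gives $H$.

For $v=e_i-e_j$, realize $F(z+Re_j)+M(z_i+z_j)$. Now (9) minimizes $F(x-y+Re_j)-M(y_i+y_j)$. This forces $y=ke_i+(R-k)e_j$, for which the argument of $F$ is $x-kv$.

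Finally, if $F$ takes nonnegative integer values, the minimum defining $\Pi_vF$ is attained at every point. On a finite set $B$, it therefore equals the minimum over one finite interval. ∎

### D. Proof of Theorem 3

An *$m$-form* is a linear form with integer coefficients of absolute value at most $m$. Two vectors $g,w$ are *$m$-compatible* if $\ell(g)\ell(w)\ge0$ for every $m$-form $\ell$. For positive integers $m,p,N$, call $F:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ *$(m,p,N)$-convex* if

$$F(x+g)+F(x'-g)\le F(x)+F(x')\tag{10}$$

whenever $x'-x=Ng+w$ with $g\in p\mathbb Z^n$ and $g,w$ $m$-compatible.

This property is preserved by positive combinations, by adding unused variables, and by passing from $F(z)$ to $F(x-y)$. A convex function of a $1$-form $\ell$, possibly with infinite values, has the property for all $m,p,N$. The reason is that $\ell(g)$ lies between $0$ and $\ell(x'-x)$.

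**Claim:** Let $F$ be $(m,p,N)$-convex on $\mathbb Z^{n+1}$, and suppose that the minimum $H(x)=\min_kF(x,k)$ is always attained. Then $H$ is $(2m^2,\,p\Lambda(m),\,2N)$-convex.

*Proof*: Let $u=x'-x=2Ng+w$, where $g\in p\Lambda(m)\mathbb Z^n$ and $g,w$ are $2m^2$-compatible. Let $k,k'$ attain $H(x),H(x')$, and put $\delta=k'-k$.

Let $\mathcal K\subseteq\mathbb R^{n+1}$ be the cone defined by the inequalities $\ell\ge0$, over all $m$-forms with $\ell(u,\delta)\ge0$. Any two vectors of $\mathcal K$ are $m$-compatible.

Each defining inequality either omits the last coordinate or bounds it on one side by an $m$-form in the other coordinates divided by an integer in $[1,m]$. Comparing two such bounds amounts to testing the sign of a $2m^2$-form. By compatibility, any $2m^2$-form that is nonnegative at $u$ is nonnegative at both $g$ and $w$.

It follows that, over each nonnegative combination $z$ of $g$ and $w$, the fiber of $\mathcal K$ is a nonempty interval $[\mathrm{lo}(z),\mathrm{hi}(z)]$. Here $\mathrm{lo}$ and $\mathrm{hi}$ are the linear bounds that are tightest at $u$. At most one of them is absent, in which case it is taken to be infinite, because the last coordinate is itself an $m$-form.

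Reflecting the last coordinate if necessary, assume that $\mathrm{lo}$ is finite and that $\delta-\mathrm{lo}(u)\le\mathrm{hi}(u)-\delta$. Put $\kappa=\mathrm{lo}(g)$. Then $\kappa\in p\mathbb Z$ and $(g,\kappa)\in\mathcal K$. For $u'=Ng+w$,

$$0\le\delta-N\kappa-\mathrm{lo}(u')=\delta-\mathrm{lo}(u)\le\tfrac12(\mathrm{hi}-\mathrm{lo})(u)\le(\mathrm{hi}-\mathrm{lo})(u'),$$

where the last inequality uses $2u'=u+w$. Hence $(u',\delta-N\kappa)\in\mathcal K$.

Since $(u,\delta)=N(g,\kappa)+(u',\delta-N\kappa)$, inequality (10) for $F$ gives

$$H(x+g)+H(x'-g)\le F(x+g,k+\kappa)+F(x'-g,k'-\kappa)\le H(x)+H(x').$$

This proves the claim. ∎

Extend $-U_\tau$ and $-V_\tau$ by $+\infty$ outside $\mathbb Z_+^3$, ignoring the coordinates of expired DUs otherwise. The function $-U_{t+D}$ vanishes on $\mathbb Z^3_+$, so it is $(1,1,1)$-convex.

In each slot, $-V_\tau(x,h)$ is the minimum over $y$ of $-\alpha U_\tau(x-y,h)$ plus convex functions of $1$-forms in $(x,y)$. These functions represent the reward, the energy, the constraints $0\le y\le x$, and the constraints $y_i=0$ for expired DUs. Expectation over the channel is a positive combination. Each slot therefore requires three applications of the claim.

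After $3D$ applications, $J_t(\cdot,h)$ is $(m_{3D},p,N)$-convex, where

$$m_j=2^{2^j-1},\qquad p=\prod_{j=0}^{3D-1}\Lambda(m_j),\qquad N=2^{3D}.$$

Set $L_0=Np$. Since $\Lambda(m)\le m!$, we have $L_0\le2^{2^{2^{O(D)}}}$. Taking $x=b$, $g=pe_1$ and $w=0$ in (10) gives

$$J_t(b+pe_1,h)+J_t(b+(L_0-p)e_1,h)\le J_t(b,h)+J_t(b+L_0e_1,h).$$

As $0<p<L_0$, this rules out strict concavity on $\{0,\dots,L_0\}$. ∎

## REFERENCES

[1] F. Fu and M. van der Schaar, "Structural solutions to dynamic scheduling for multimedia transmission in unknown wireless environments," arXiv:1008.4406, 2010.

[2] F. Fu and M. van der Schaar, "Structural solutions for cross-layer optimization of wireless multimedia transmission," arXiv:0905.4087, 2009.

[3] J. Lee and N. Jindal, "Asymptotically optimal policies for hard-deadline scheduling over fading channels," arXiv:0906.5397, 2009.

[4] B. Hajek, "Optimal control of two interacting service stations," *IEEE Trans. Automatic Control*, vol. 29, 1984.

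[5] G. Koole, "Monotonicity in Markov reward and decision chains: theory and applications," *Foundations and Trends in Stochastic Systems*, vol. 1, no. 1, 2006.

[6] D. I. Shuman, M. Liu, and O. Q. Wu, "Energy-efficient transmission scheduling with strict underflow constraints," arXiv:0908.1774, 2009.

[7] B. Sayedana and A. Mahajan, "Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters," arXiv:1910.03556, 2019.

[8] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[9] G. Koole, "Two is easy, three is hard: extending convexity to higher dimensions and multi-server queues," talk at the Workshop on Structural Properties in Markov Decision Processes, INRIA, Paris, 2012.

[10] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Economic Theory*, vol. 40, 1986.

[11] D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin, "The complexity of soft constraint satisfaction," *Artificial Intelligence*, vol. 170, 2006.

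[12] K.-M. Klein, "About the complexity of two-stage stochastic IPs," arXiv:1901.01135, 2019.

[13] K.-M. Klein and J. Reuter, "Collapsing the tower: on the complexity of multistage stochastic IPs," arXiv:2110.12743, 2021.
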